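# Dimension-Free Rates for the Last Iterate of Algorithms for the Quasiconvex Feasibility Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how large the constraint violation can be at the $N$-th iterate of the three algorithms of Censor and Segal for consistent systems of quasiconvex inequalities. Under their hypothesis, a Hölder condition at the solutions, there is no uniform rate, even in the plane. We therefore impose the Hölder conditions on the whole space and take the worst case over all dimensions. For the most violated constraint control with a constant relaxation parameter, the violation has exact order $N^{-\gamma}$. The exponent is determined, through an equation in gamma functions, by the relaxation parameter and the smallest and largest Hölder degrees. For the almost cyclic and parallel algorithms, with prescribed parameters and the worst choice of subgradients, the worst-case violation does not tend to zero. This happens with two convex Lipschitz functions, and also for the cyclic subgradient projections method of Censor and Lent.

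## 1 Introduction

This paper is concerned with the speed of subgradient projections algorithms for the *quasiconvex feasibility problem* (QFP). Continuous quasiconvex functions $f_1,\ldots,f_m$ on $R^n$ are given, and one seeks a point of
$$D=\{x\in R^n\mid f_i(x)\le 0,\ i=1,\ldots,m\}.$$
We assume throughout that $D\neq\emptyset$. The *violation* at $x$ is $F(x):=\max_i f_i^+(x)$, where $r^+:=\max\{r,0\}$.

Censor and Segal [3] gave three algorithms for functions that satisfy Hölder conditions with degrees $\beta_i$. Two are sequential, with the most violated constraint control and with an almost cyclic control, and the third is parallel. They proved that the whole sequence of iterates converges to a solution, so that $F(x^N)\to0$. We determine how far this conclusion can be made quantitative without reference to the dimension.

Kiwiel [8] and Konnov [9] studied the efficiency of subgradient methods for quasiconvex minimization. Nimana and Petrot [12] revisited the cyclic algorithm of [3]. Hu, Li, Yu and Yip [6] bounded, for several controls, the number of iterations needed to reach a tolerance, and obtained rates under an additional error bound. Without an error bound, estimates of this kind concern the best iterate, and the violation may grow again afterwards.

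The closest result is due to Zamani and Glineur [14]. For one convex Lipschitz function and the unrelaxed Polyak step, they showed that the worst-case error of the last iterate has order $N^{-1/4}$. For the best iterate the order is $N^{-1/2}$; see also [5].

Put $\beta:=\min_i\beta_i$ and $b:=\max_i\beta_i$, and suppose that the Hölder conditions hold on the whole space. For the most violated constraint control with constant relaxation parameter $\lambda\in(0,2)$, we prove that the worst-case value of $F(x^N)$, over all dimensions, has exact order $N^{-\gamma}$, where
$$\gamma=\frac{\beta^2q}{2(1+bq)},\qquad \frac{\Gamma(1+q)\,\Gamma(1+1/\beta)}{\Gamma(1+q+1/\beta)}=\frac\lambda2,\qquad q>0. \tag{1}$$
For the other two algorithms, with $m\ge2$, the same worst-case value stays bounded away from zero. Yet in all three cases the best of the first $N$ iterates has violation $O(N^{-\beta/2})$. In both of our lower bounds the dimension grows with $N$, and the relaxation parameters are prescribed in advance.

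Section 2 recalls the algorithms and explains why global Hölder conditions are imposed. Section 3 treats the most violated constraint control. Section 4 treats the almost cyclic and parallel algorithms, together with the convex method of Censor and Lent [2].

## 2 Background and Preliminaries

All spaces are Euclidean. A function is *quasiconvex* if its lower level sets are convex. A monotone function of a linear functional is quasiconvex, and so is a finite maximum of quasiconvex functions. The usual subdifferential of a convex function is denoted by $\partial f$. We write $A\asymp B$ if $A/B$ lies between two positive constants.

**Definition 1 (Hölder conditions)** *Let $L>0$ and $\alpha\in(0,1]$. A function $f:R^n\to R$ is $(L,\alpha)$-Hölder at $y$ if $|f(x)-f(y)|\le L\|x-y\|^\alpha$ for all $x\in R^n$. It is globally $(L,\alpha)$-Hölder if this holds at every $y$.*

**Definition 2 (Star-subdifferential)** *If $z$ is not a minimizer of $f$, then*
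$$\partial^\star f(z):=\{t\ne0\mid f(x)<f(z)\Longrightarrow\langle t,x-z\rangle\le0\}.$$

### 2.1 The algorithms

Let $L_i$ and $\beta_i$ be the Hölder constant and degree of $f_i$. In all algorithms, a term with $f_i^+(x^k)=0$ is omitted.

**Algorithm 3** [3, Algorithms 13 and 15]

***Initialization:*** *Choose $x^0\in R^n$.*

***Iterative step:*** *Choose a unit vector $t^k\in\partial^\star f_{i(k)}(x^k)$ and put*
$$x^{k+1}=x^k-\lambda_ks_kt^k,\qquad s_k:=\big(f_{i(k)}^+(x^k)/L_{i(k)}\big)^{1/\beta_{i(k)}}.$$

***Relaxation parameters:*** *$\varepsilon_1\le\lambda_k\le2-\varepsilon_2$, with fixed $\varepsilon_1,\varepsilon_2>0$.*

***Control:*** *Either the most violated constraint control, $f_{i(k)}^+(x^k)=F(x^k)$, or an almost cyclic control, in which every $\sigma$ consecutive terms of $\{i(k)\}$ contain all the indices.*

**Algorithm 4** [3, Algorithm 17]

***Initialization and relaxation parameters:*** *As in Algorithm 3.*

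***Iterative step:*** *With fixed weights $\alpha_i>0$ that sum to one, and unit vectors $t^{i,k}\in\partial^\star f_i(x^k)$, put*
$$x^{k+1}=x^k-\lambda_k\sum_{i=1}^m\alpha_i\big(f_i^+(x^k)/L_i\big)^{1/\beta_i}t^{i,k}.$$

**Definition 5 (Worst-case violation)** *Fix $m$, the numbers $L_i,\beta_i$, a radius $R>0$, the sequence $\{\lambda_k\}$, and one of the algorithms with its control or weights. Then $E(N)$ is the supremum of $F(x^N)$ over all $n$, all consistent QFPs in $R^n$ with globally $(L_i,\beta_i)$-Hölder functions, and all sequences that the algorithm can generate from a point with $\operatorname{dist}(x^0,D)\le R$.*

Unspecified constants may depend on these fixed data. They never depend on $n$, $N$ or the functions.

### 2.2 Konnov's inequality and the best iterate

The following is a form of [9, Proposition 2.1].

**Proposition 6** *Let $f$ be $(L,\alpha)$-Hölder at $y$, let $f(y)<f(z)$, and let $t\in\partial^\star f(z)$ be a unit vector. Then*
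$$\langle t,z-y\rangle\ge\big((f(z)-f(y))/L\big)^{1/\alpha}.$$

**Proof.** If $r\ge0$ is smaller than the right-hand side, then $f(y+rt)<f(z)$. Hence $\langle t,y+rt-z\rangle\le0$. ■

For $x^*\in D$ this gives the Fejér inequality of [3] for Algorithm 3,
$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-\lambda_k(2-\lambda_k)s_k^2. \tag{2}$$
For Algorithm 4 it holds with $\sum_i\alpha_i(f_i^+(x^k)/L_i)^{2/\beta_i}$ in place of $s_k^2$. Under global Hölder conditions, summation yields
$$\min_{0\le k\le N}F(x^k)\le CN^{-\beta/2}. \tag{3}$$
For an almost cyclic control, one obtains (3) by selecting $\sigma$ consecutive steps with $\sum s_k^2=O(1/N)$ and applying the Hölder conditions within that block.

In [3] the Hölder conditions are assumed only at the points of $D$. For one function, (2) then gives $F(x^N)\le LR^\beta$. The next example shows that this bound cannot be improved for any $N$.

**Example 7** Let $L=R=1$, $N\ge1$, $0<\kappa<1/2$ and $\eta=1/(8N)$. Put
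$$x^k=\big(\xi_k,\sqrt{1-\kappa^2}\big),\qquad \xi_0=\kappa,\qquad \xi_{k+1}=(1-\lambda_k\eta)\xi_k.$$
Then $\xi_k\ge3\kappa/4$ for $k\le N$. With $v=(-\kappa,\sqrt{1-\kappa^2})$, the numbers $c_k=\langle v,x^k\rangle$ increase strictly from $c_0=1-2\kappa^2$. Let $\theta(c)$ equal $0$ for $c\le c_{N-1}$, equal $c$ for $c\ge c_N$, and be affine in between. The function
$$f(x)=\big(\max\{\eta|x_1|,\ \eta\kappa|x_2|/2,\ \theta(\langle v,x\rangle)\}\big)^\beta$$
is continuous and quasiconvex, $D=\{0\}$, and $0\le f(x)\le\|x\|^\beta$.

Near $x^k$, for $k<N$, it equals $(\eta x_1)^\beta$. Hence Algorithm 3 generates $x^0,\ldots,x^N$, and so does Algorithm 4 applied to two copies of $f$. But $f(x^N)\ge(1-2\kappa^2)^\beta$, which is arbitrarily close to $1$.

## 3 The exact rate for the most violated constraint control

**Definition 8 (The exponent)** *For $\lambda\in(0,2)$, let $q>0$ solve*
$$q\int_0^1u^{q-1}(1-u)^{1/\beta}\,du=\frac\lambda2, \tag{4}$$
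*and put $\gamma(\lambda):=\beta^2q/(2+2bq)$.*

The left-hand side of (4) is the quotient of gamma functions in (1). It also equals $\int_0^1(1-v^{1/q})^{1/\beta}dv$, so it decreases continuously and strictly from $1$ to $0$ as $q$ grows. Thus $q$ exists and is unique, and $\gamma$ is strictly decreasing.

**Theorem 9** *Assume that (i) the $f_i$ are quasiconvex and globally $(L_i,\beta_i)$-Hölder, (ii) $\operatorname{dist}(x^0,D)\le R$, and (iii) $0<\varepsilon_1\le\lambda_k\le\lambda<2$ for all $k$. Then every sequence generated by Algorithm 3 with the most violated constraint control satisfies*
$$F(x^N)\le CN^{-\gamma(\lambda)}\quad\text{for all }N\ge1.$$

**Proof.** Write $F_k=F(x^k)$. We may assume $F_N>0$, and then $F_k>0$ for all $k\le N$. There are three steps.

Step 1: Comparison of $x^k$ with an average of points of lower violation.

Step 2: A recursion for the difference.

Step 3: Choice of the level up to which we average.

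**Step 1:** Fix $x^*\in D$ with $\|x^0-x^*\|\le R$, and a level $T\in(0,F_N]$. For $0<r<T$, let $y(r)$ be the last of the points $x^0,\ldots,x^N$ whose violation is at most $r$. If there is none, let $y(r)=x^*$. Define
$$\mu_k:=\min\{T,F_k,\ldots,F_N\},\qquad W_k:=\mu_k^q,\qquad V_k:=\int_0^{\mu_k}\big(x^k-y(r)\big)\,qr^{q-1}dr.$$
For $r<\mu_k$ the control gives $f_{i(k)}(y(r))\le r<F_k=f_{i(k)}(x^k)$. By Proposition 6,
$$\langle t^k,x^k-y(r)\rangle\ge s_k(1-r/F_k)^{1/\beta_{i(k)}}\ge s_k(1-r/\mu_k)^{1/\beta}.$$
Integrating and using (4), we get
$$\langle t^k,V_k\rangle\ge\tfrac\lambda2\,s_kW_k,\qquad 0\le k\le N. \tag{5}$$

**Step 2:** The $\mu_k$ are nondecreasing. If $\mu_k\le r<\mu_{k+1}$, then $F_k=\mu_k<T$ and $y(r)=x^k$. Therefore
$$V_{k+1}=V_k-\lambda_ks_kW_{k+1}t^k.$$
By (5) and $\lambda_k\le\lambda$,
$$\|V_{k+1}\|^2-\|V_k\|^2\le\lambda_ks_k^2W_{k+1}(\lambda_kW_{k+1}-\lambda W_k)\le\lambda^2s_k^2W_{k+1}(W_{k+1}-W_k).$$
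The last expression vanishes unless $F_k<T$, in which case
$$s_k\le\rho(T):=\max_i(T/L_i)^{1/\beta_i}.$$
Also $V_0=W_0(x^0-x^*)$ and $W_N=T^q$. Summation gives
$$\|V_N\|^2\le W_0^2R^2+\lambda^2\rho(T)^2T^{2q}.$$
Together with (5) for $k=N$, this yields
$$s_N\le\frac{2R}{\lambda}\Big(\frac{\min_{k\le N}F_k}{T}\Big)^q+2\rho(T). \tag{6}$$
If $T>F_N$, then $s_N\le\rho(T)$. So (6) holds for every $T>0$.

**Step 3:** Take $T=N^{-\beta bq/(2+2bq)}\le1$. Then $\rho(T)\le CT^{1/b}$, and by (3) both terms in (6) are $O(N^{-\beta q/(2+2bq)})$. Since $F_N=L_{i(N)}s_N^{\beta_{i(N)}}$ and $\beta_{i(N)}\ge\beta$, the assertion follows. ■

The exponent cannot be increased, even by a favorable choice of star-subgradients.

**Theorem 10** *Let $m$, $L_i$, $\beta_i$, $R$ and a sequence with $0<\lambda\le\lambda_k\le2-\varepsilon_2$ be given. There is a $c>0$ with the following property. For every sufficiently large $N$, there are a QFP in $R^{N+2}$ and a point $x^0$, satisfying (i) and (ii) of Theorem 9, for which Algorithm 3 with the most violated constraint control has uniquely determined iterates $x^1,\ldots,x^N$ and*
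$$F(x^N)\ge cN^{-\gamma(\lambda)}.$$

**Proof.** If $\beta<b$, number the constraints so that $\beta_1=\beta$ and $\beta_2=b$. We construct $f_1$ and $f_2$ and let the other functions be zero. If $\beta=b$, we carry out the same construction with $L_1$ in place of $L_2$, and use $\max\{f_1,f_2\}$ as the first and only nonzero function. There are four steps.

Step 1: Choice of the step lengths.

Step 2: Prescription of the inner products of the directions.

Step 3: Existence of vectors with these inner products.

Step 4: Definition of the functions.

**Step 1:** Put
$$p=\beta q,\qquad a=\frac1{2p+2},\qquad M=N-1,\qquad K=\big\lceil AN^{(b-\beta)q/(1+bq)}\big\rceil,$$
where $A\ge2$ will be fixed shortly. The exponent of $N$ lies in $[0,1)$, so $2\le K\le M$ for large $N$. For $0\le k\le M$ let
$$\tau_k=M+K-k,\qquad s_k=\tfrac12\beta R\,\tau_0^{a-1/2}\tau_k^{-a},\qquad F_k=L_1s_k^\beta,$$
and let $S=(F_M/L_2)^{1/b}$. The unrelaxed step lengths will be $s_0,\ldots,s_{M-1}$ and then $S$.

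Since $N\le\tau_0\le2N$, we have, with constants independent of $A$ and $N$,
$$s_M\asymp A^{-a}N^{-bq/(2+2bq)},\qquad s_M\sqrt K/S\asymp A^{1/2-a(1-\beta/b)}.$$
As $a<1/2$, we can fix $A$ so that, for all large $N$,
$$S\le\lambda s_M\sqrt K/6\qquad\text{and}\qquad S^\beta\asymp N^{-\gamma(\lambda)}. \tag{7}$$

**Step 2:** Let $\varphi(u)=u^{\beta-1}(1-u^\beta)^{1/\beta-1}$. This is a nonincreasing probability density on $(0,1)$, and
$$\int_w^1\varphi=(1-w^\beta)^{1/\beta},\qquad\int_0^1u^p\varphi(u)\,du=\frac\lambda2. \tag{8}$$
The second identity follows from (4) by integration by parts and the substitution $v=u^\beta$.

For $0<w\le1$, the ratio $\varphi(wv)/\varphi(v)$ is nondecreasing in $v$. Chebyshev's integral inequality for the density $\varphi$, applied to this ratio and to $v^p$, gives
$$\int_0^wu^p\varphi(u)\,du\ge\frac\lambda2\,w^p\int_0^w\varphi. \tag{9}$$

We look for unit vectors $t^0,\ldots,t^{M-1},z$ and a vector $x^0$ of norm $R$, orthogonal to $z$, such that
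$$\langle t^k,t^j\rangle=-\frac{s_k}{\lambda s_j}\int_{s_j/s_k}^{s_{j+1}/s_k}\varphi\;-\;\delta\qquad(0\le j<k<M), \tag{10}$$
$$\langle t^k,x^0\rangle=s_k\int_0^{s_0/s_k}\varphi,\qquad
\langle t^k,z\rangle=\begin{cases}-1/(3\sqrt K),&k\ge M-K,\\ 0,&k<M-K.\end{cases} \tag{11}$$
Here $\delta>0$ is small.

**Step 3:** A symmetric matrix $B$ is positive semidefinite if there are positive weights $h_k$ with
$$\sum_{j\ne k}|B_{kj}|h_j\le B_{kk}h_k\quad\text{for all }k. \tag{12}$$
Indeed, $(h_kB_{kj}h_j)$ is then diagonally dominant. We verify (12) for the prescribed matrix with $\delta=0$, with strict inequality in the rows of the $t^k$. It then persists for small $\delta>0$.

Give $t^k$ the weight $h_k=\tau_k^{-1/2}$, give $z$ the weight $1/3$, and give $x^0$ the weight $h_0/(2s_0)$. Note that $h_j/h_k=(s_j/s_k)^{p+1}$.

*The row of $t^k$.* Put $w=s_0/s_k$ and $\tau=\tau_k$. The indices $j<k$ contribute
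$$\frac{h_k}\lambda\sum_{j<k}\Big(\frac{s_j}{s_k}\Big)^p\int_{s_j/s_k}^{s_{j+1}/s_k}\varphi\le\frac{h_k}\lambda\int_w^1u^p\varphi(u)\,du.$$
The vector $x^0$ contributes $\frac12h_kw^p\int_0^w\varphi$. By (8) and (9), these two contributions total at most $h_k/2$.

For $l>k$, the monotonicity of $\varphi$ and the bound $s_{k+1}/s_k-1\le a/(\tau-1)$ give
$$|\langle t^l,t^k\rangle|\,h_l\le\frac{h_k}{\lambda(\tau-1)}\,\chi(\tau_l/\tau),\qquad\chi(v):=av^{-1/2}\varphi(v^a).$$
The function $\chi$ is decreasing, and the substitution $u=v^a$ shows that $\int_0^1\chi=\lambda/2$. In particular, $\int_\theta^1\chi\le(1-\theta)\lambda/2$ for $\theta\in[0,1]$. As $\tau_l$ runs from $K+1$ to $\tau-1$, the indices $l>k$ contribute at most
$$\frac{h_k\,\tau}{\lambda(\tau-1)}\int_{K/\tau}^1\chi\le\frac{h_k}2\cdot\frac{\tau-K}{\tau-1}<\frac{h_k}2. \tag{13}$$

This settles the case $k<M-K$. Otherwise $\tau\le2K$, and the middle expression in (13) is at most $h_k/3$. The vector $z$ then contributes $1/(9\sqrt K)\le\sqrt2h_k/9<h_k/6$, so the total is again less than $h_k$.

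*The row of $z$.* It has $K$ nonzero off-diagonal terms, each at most $1/(3K)$.

*The row of $x^0$.* We use $\int_0^w\varphi\le w^\beta/\beta$ and $0<a(p+2-\beta)<1$ to get
$$\sum_k\langle t^k,x^0\rangle h_k\le\frac{s_0h_0}\beta\sum_k\Big(\frac{\tau_k}{\tau_0}\Big)^{-a(p+2-\beta)}\le\frac{s_0h_0\tau_0}{\beta}\cdot\frac{2p+2}{p+\beta}\le\frac{2s_0h_0\tau_0}{\beta^2}=R^2\frac{h_0}{2s_0}.$$

Thus the $M+2$ vectors exist. We place them in $R^{N+2}$ and take a unit vector $e$ orthogonal to all of them.

**Step 4:** Put $t^M=(z-e)/\sqrt2$ and
$$x^{k+1}=x^k-\lambda_ks_kt^k\quad(k<M),\qquad x^N=x^M-\lambda_MSt^M.$$
From (8), (10), (11) and $\lambda_j\ge\lambda$ we obtain, for $k<M$,
$$\langle t^k,x^k-x^j\rangle>(s_k^\beta-s_j^\beta)^{1/\beta}\quad(j<k),\qquad\langle t^k,x^k\rangle\ge s_k. \tag{14}$$
For $M-K\le k<M$ we have $s_k\ge s_M/\sqrt2$, so (7) and (11) give $\langle t^M,x^{k+1}-x^k\rangle\ge S/K$. For smaller $k$ this inner product is zero, and so is $\langle t^M,x^0\rangle$. Hence, with $\theta_j=\min\{1,(M-j)/K\}$,
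$$\langle t^M,x^M-x^j\rangle\ge\theta_jS\quad(j<M),\qquad\langle t^M,x^M\rangle\ge S. \tag{15}$$

Define
$$f_1(x)=\max\Big\{L_1(\langle e,x\rangle^+)^\beta,\ \max_{k<M}\big[F_k-L_1(\langle t^k,x^k-x\rangle^+)^\beta\big]\Big\},$$
$$f_2(x)=F_M-L_2(\langle t^M,x^M-x\rangle^+)^b.$$
These functions are quasiconvex and satisfy the required global Hölder conditions. By (14) and (15), the origin belongs to $D$.

Let $j<M$. At $x^j$ the bracket with index $j$ equals $F_j$. Every other term of $f_1$ is strictly smaller, by (14) if $k>j$, because $F_k<F_j$ if $k<j$, and because $\langle e,x^j\rangle=0$. Moreover, by (15),
$$f_2(x^j)\le(1-\theta_j)F_M<(K/\tau_j)F_M\le(K/\tau_j)^{a\beta}F_M=F_j.$$
So the control selects $f_1$. Near $x^j$, the strict level set coincides with the half-space $\langle t^j,x-x^j\rangle<0$. Thus $t^j$ is the only unit star-subgradient, and the next iterate is $x^{j+1}$.

At $x^M$ we have $f_1(x^M)\le F_{M-1}<F_M=f_2(x^M)$, and in the same way the next iterate is $x^N$. Finally,
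$$F(x^N)\ge L_1\langle e,x^N\rangle^\beta\ge L_1(\lambda S/\sqrt2)^\beta,$$
and (7) finishes the proof. ■

**Corollary 11** *For the most violated constraint control and all large $N$,*
$$cN^{-\gamma(\varepsilon_1)}\le E(N)\le CN^{-\gamma(2-\varepsilon_2)}.$$
*If $\lambda_k=\lambda$ for all $k$, then $E(N)\asymp N^{-\gamma(\lambda)}$.*

For Lipschitz functions, $\gamma(\lambda)=(2-\lambda)/4$. This case covers Method 1 of Eremin's scheme in [3, Theorem 23], and at $\lambda=1$ it agrees with the convex exponent of [14].

For $\beta=b=1/2$ and $\lambda=1$ we get $\gamma=(5-\sqrt{17})/16\approx0.055$, whereas the exponent in (3) is $1/4$. Adding a Lipschitz constraint to such a system lowers $\gamma$ to $(7-\sqrt{17})/64\approx0.045$. In general, the exponent decreases when the most regular constraint becomes more regular.

Since $\gamma(\varepsilon_1)<\beta/2$, no prescribed relaxation sequence admitted in [3] gives the last iterate the rate (3). When $b=\beta$, that rate can be approached by letting a constant parameter depend on $N$. Take $q=\ln N$ in (4), so that $\lambda\asymp(\ln N)^{-1/\beta}$. By (2), $\min_{k\le N}F_k\le C(\lambda N)^{-\beta/2}$. With $T$ equal to three times this bound, (6) gives $F(x^N)=O(N^{-\beta/2}\sqrt{\ln N})$.

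Several ingredients of these proofs come from earlier work. Comparison with a moving average of earlier iterates is the method of Zamani and Glineur [13], [14]. Their weights are attached to iteration numbers. Ours are attached to levels, because a star-subgradient says nothing about points with larger values. Worst cases are built from Gram matrices in [4] and [14], and truncated Hölder functions such as $f_2$ are familiar from the theory of lower subdifferentiability; see [10].

## 4 The almost cyclic and parallel algorithms have no dimension-free rate

Step 1 of Theorem 9 uses the control in an essential way. We show that no rate survives for the other two algorithms. The following scheme for two convex functions lets us treat several methods at once.

**Algorithm 12**

***Initialization:*** *Choose $x^0\in R^n$ and $\nu\in\{1,2\}$.*

***Iterative step:*** *Choose $g^{i,k}\in\partial f_i(x^k)$ and put*
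$$x^{k+1}=x^k-\sum_{i=1}^2\lambda_{i,k}\,f_i^+(x^k)\,\frac{g^{i,k}}{\|g^{i,k}\|^\nu}.$$

***Relaxation parameters:*** *$0\le\lambda_{i,k}\le2$. For each $i$, every $\sigma$ consecutive values of $k$ include one with $\lambda_{i,k}\ge\varepsilon$, where $0<\varepsilon\le1$.*

With $\nu=1$, suitable $\lambda_{i,k}$ give the almost cyclic Algorithm 3 and Algorithm 4 for $L_i=\beta_i=1$. With $\nu=2$, they give the cyclic subgradient projections method [2] and its simultaneous version with fixed weights.

**Theorem 13** *There is a $c=c(\sigma,\varepsilon)>0$ with the following property. Let $\nu$, the parameters $\lambda_{i,k}$ and $N\ge1$ be given. Then, for some $n$, there are convex piecewise affine functions $f_1,f_2$ on $R^n$, with Lipschitz constant $1$ and $f_1(0),f_2(0)\le0$, and a sequence generated by Algorithm 12 such that*
$$\|x^0\|\le1\qquad\text{and}\qquad F(x^N)\ge c.$$

**Proof.** The iterates will turn through a chain of coordinate planes, losing little of their norm. In each plane one constraint drives the motion. The violation of the other grows meanwhile, because its steps are spent almost entirely in auxiliary directions. Then the roles are exchanged. There are four steps.

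Step 1: Reduction to a recursion with adjustable step lengths.

Step 2: A convex function whose subgradient steps turn a plane.

Step 3: The chain of planes and an ideal path.

Step 4: The recursion can follow the ideal path.

**Step 1:** Let $\phi_1,\phi_2$ be nonnegative convex functions on a Euclidean space, with Lipschitz constant $1$, that vanish at the origin. Suppose that $y^0,\ldots,y^N$ satisfy
$$y^{k+1}=y^k-\sum_{i=1}^2\frac{\lambda_{i,k}\,\phi_i(y^k)}{G_{i,k}}\,a^{i,k}, \tag{16}$$
where $a^{i,k}\in\partial\phi_i(y^k)$, $G_{i,k}>0$ and $\|a^{i,k}\|\le G_{i,k}\le1$. For $k=N$ take any subgradients and $G_{i,N}=1$.

Introduce a new coordinate $w_{i,k}$ for each pair $(i,k)$, and define
$$f_i(y,w)=\max_{0\le k\le N}\Big[\phi_i(y^k)+\langle a^{i,k},y-y^k\rangle+\big(G_{i,k}^{2/\nu}-\|a^{i,k}\|^2\big)^{1/2}w_{i,k}\Big].$$
The gradient $g^{i,k}$ of the $k$-th bracket satisfies $\|g^{i,k}\|^\nu=G_{i,k}\le1$. If $w\le0$ componentwise, then $f_i(y,w)\le\phi_i(y)$. In particular $f_i(0)\le0$.

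Start from $x^0=(y^0,0)$. Suppose that $x^k=(y^k,w^k)$, with $w^k\le0$ and $w^k_{i,l}=0$ for $l\ge k$. Then $f_i(x^k)=\phi_i(y^k)$ and the $k$-th bracket is active, so $g^{i,k}\in\partial f_i(x^k)$. By (16), the step with these subgradients gives an $x^{k+1}$ of the same form.

It therefore suffices to find a solution of (16) with $\|y^0\|\le1$ and $\phi_2(y^N)\ge c$.

**Step 2:** Identify the plane with the complex numbers and write $\iota=\sqrt{-1}$. For $0<\kappa\le1/10$ let
$$\psi_\kappa(z)=\max_{-1\le\alpha\le2}\ \tfrac12e^{-(\alpha+1)/\kappa}\big\langle(\kappa-\iota)e^{\iota\alpha},z\big\rangle.$$
This function is convex, vanishes at $0$, and has Lipschitz constant at most $1$.

Let $z=re^{\iota\theta}$ with $r>0$ and $-1\le\theta\le2$. With $u=\alpha-\theta$, the expression being maximized is a positive multiple of $e^{-u/\kappa}(\kappa\cos u+\sin u)$. The derivative of the latter is $-(\kappa+1/\kappa)e^{-u/\kappa}\sin u$. Since $|u|<\pi$, the maximum occurs at $\alpha=\theta$. Consequently,
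$$\psi_\kappa(z)\ge\tfrac12\kappa re^{-3/\kappa}, \tag{17}$$
and $\psi_\kappa$ has a subgradient at $z$ that is a positive multiple of $(\kappa-\iota)z$.

For $0<\omega\le\kappa$ put
$$\zeta(\kappa,\omega)=\frac{e^{\iota\omega}}{\cos\omega+\kappa\sin\omega},\qquad\text{so that}\qquad1-\zeta=\frac{(\kappa-\iota)\sin\omega}{\cos\omega+\kappa\sin\omega}.$$
The denominator lies in $[1,e^{\kappa\omega}]$. Hence
$$e^{-\kappa\omega}\le|\zeta|\le1,\qquad\omega/2\le|1-\zeta|\le2\omega. \tag{18}$$
A step of length $|(1-\zeta)z|$ against the above subgradient takes $z$ to $\zeta z$.

**Step 3:** For $j\ge1$ put
$$\kappa_j=\frac1{10j^2},\qquad d_j=\frac{\kappa_j}8e^{-3/\kappa_j},\qquad\eta_j=\eta_{j-1}^{3/2}.$$
Since $\ln(1/d_j)=O(j^2)$, we can fix $\eta_0\in(0,1)$, depending only on $\sigma$ and $\varepsilon$, such that
$$\eta_j^{1/3}\le\frac{\varepsilon d_j^2}{32\sigma}\quad\text{for all }j\ge1.$$
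Let
$$M_j=\Big\lceil\frac{\pi}{\varepsilon\eta_jd_j}\Big\rceil\le\frac4{\varepsilon\eta_jd_j},\qquad\omega_j=\frac\pi{2M_j},\qquad\zeta_j=\zeta(\kappa_j,\omega_j).$$
These choices imply $\omega_j\le\kappa_j$, $d_{j+1}\le d_j/2$, and
$$8\eta_j^2\le\omega_j\le\tfrac12\varepsilon\eta_jd_j,\qquad\eta_{j+1}\le\eta_jd_j,\qquad4\sigma M_j\eta_{j-1}^2\le\tfrac12d_j. \tag{19}$$

Let $i_j=1$ for odd $j$ and $i_j=2$ for even $j$. We divide $\{0,\ldots,N-1\}$ into *stages*, counted from the end. An index $k$ of stage $j$ is called *working* if $\lambda_{i_j,k}\ge\varepsilon$.

Stage 1 is the shortest final segment with $M_1$ working indices. Stage 2 is the shortest final segment of the remainder with $M_2$ working indices, and so on. Eventually the remainder has only $M'<M_J$ working indices for stage $J$. We call this remainder, which may be empty, stage $J$. Every stage $j$ has at most $\sigma M_j$ indices.

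For $y=(y_0,\ldots,y_J)\in R^{J+1}$ write $z_j(y)=y_j+\iota y_{j-1}$, and define
$$P_0(y)=\eta_0(y_0-\tfrac14),\qquad P_j(y)=\eta_j\big(\psi_{\kappa_j}(z_j(y))-d_j\big)\quad(1\le j\le J),$$
$$\phi_1=\max_{j\text{ odd}}P_j^+,\qquad\phi_2=\max_{j\text{ even}}P_j^+.$$
These functions satisfy the requirements of Step 1. Let $T_j$ be the linear map that multiplies $z_j(y)$ by $\zeta_j$ and fixes the other coordinates. By (18), $\|T_j\|\le1$.

The ideal path starts at the point $\bar y^0$ with $z_J(\bar y^0)=0.9\,e^{\iota(\pi/2-M'\omega_J)}$ and all other coordinates zero. In stage $j$ we put $\bar y^{k+1}=T_j\bar y^k$ at working indices, and $\bar y^{k+1}=\bar y^k$ otherwise.

During stage $j$ this path lies in the first quadrant of the $z_j$-plane. It ends the stage on the positive $y_{j-1}$-axis, where stage $j-1$ begins. By (18),
$$0.9\ge\|\bar y^k\|\ge0.9\exp\Big(-\frac\pi2\sum_j\kappa_j\Big)>\frac23. \tag{20}$$

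**Step 4:** Put $y^0=\bar y^0$. Suppose that $k$ belongs to stage $j$ and that
$$\|y^k-\bar y^k\|\le d_j. \tag{21}$$
Since $d_j<1/80$, we have $\|y^k\|\le1$, and $z=z_j(y^k)$ has modulus in $[1/2,1]$ and argument in $[-1,2]$. By (17), $P_j(y^k)\ge\eta_jd_j$.

For $l>j$ we have $P_l(y^k)\le\eta_{j+1}\le\eta_jd_j$. For $l\le j-2$, the coordinates on which $P_l$ depends vanish at $\bar y^k$, so (21) gives $P_l(y^k)\le0$. Two facts follow. First, $\phi_{i_j}(y^k)=P_j(y^k)$. Second, each $\phi_i$ has value at most $\eta_{j-1}$ at $y^k$, and a subgradient there of norm at most $\eta_{j-1}$.

If $k$ is working and $i=i_j$, let $a^{i,k}$ be the subgradient of $P_j$ supplied by Step 2, and put
$$G_{i,k}=\frac{\lambda_{i,k}\,P_j(y^k)\,\|a^{i,k}\|}{|(1-\zeta_j)z|}.$$
The denominator lies in $[\omega_j/4,2\omega_j]$. By (19),
$$\lambda_{i,k}P_j(y^k)\ge\varepsilon\eta_jd_j\ge2\omega_j,\qquad\lambda_{i,k}P_j(y^k)\|a^{i,k}\|\le2\eta_j^2\le\omega_j/4.$$
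Thus $0<\|a^{i,k}\|\le G_{i,k}\le1$, and the corresponding term in the sum in (16) equals $y^k-T_jy^k$.

For every other term take $G_{i,k}=1$ and a subgradient of norm at most $\eta_{j-1}$. These terms have total norm at most $4\eta_{j-1}^2$. As $\|T_j\|\le1$,
$$\|y^{k+1}-\bar y^{k+1}\|\le\|y^k-\bar y^k\|+4\eta_{j-1}^2.$$
By (19), stage $l$ adds at most $d_l/2$ to the error. Up to the end of stage $j$, the error is therefore at most $\sum_{l\ge j}d_l/2\le d_j$. This establishes (21) by induction, and gives $\|y^N-\bar y^N\|\le d_1$.

The point $\bar y^N$ lies on the positive $y_0$-axis. By (20), $y_0^N\ge1/2$, so $\phi_2(y^N)\ge P_0(y^N)\ge\eta_0/4$. The theorem holds with $c=\eta_0/4$. ■

**Corollary 14** *Let $m\ge2$. For Algorithm 3 with any prescribed almost cyclic control, and for Algorithm 4 with any weights,*
$$\inf_{N\ge1}E(N)>0.$$
*This holds for all $L_i$, $\beta_i$, $R$ and all admissible sequences $\{\lambda_k\}$.*

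**Proof.** For Algorithm 3, put $\lambda_{i,k}=\lambda_k$ if $i(k)=i$, and $\lambda_{i,k}=0$ otherwise. For Algorithm 4, put $\lambda_{i,k}=\alpha_i\lambda_k$. Apply Theorem 13 with $\nu=1$. Replace $f_i$ by $L_i\big(Rf_i^+(x/R)\big)^{\beta_i}$ for $i=1,2$, and let the remaining functions be zero.

The new functions are quasiconvex and globally $(L_i,\beta_i)$-Hölder. If $f_i(x^k)>0$, then $g^{i,k}$ is a star-subgradient of the new function at $Rx^k$. Hence $\{Rx^k\}$ is generated by the algorithm, and its violation at step $N$ is at least $\min_{i=1,2}L_i(cR)^{\beta_i}$. ■

The constant in Theorem 13 is very small, and we have not tried to optimize it. Unlike Theorem 10, the theorem uses the freedom that the algorithms leave in choosing subgradients.

Nearly lossless turning through successive coordinate planes goes back to the examples of Baillon [1] and Hundal [7] on the failure of norm convergence. The use of a new coordinate for each subgradient is standard in lower bounds; see [11]. In [1] and [7] the motion slows down from plane to plane. Here the exchange of roles between two constraints lets it speed up, so that a violation of fixed size can appear arbitrarily late.
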